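# The Best Graph for Laplacian Regularization: Exact Rates and a Barrier at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest worst-case mean squared error of graph Laplacian regularization when the graph may be chosen freely. For $n$ random points in dimension $d$ and Hölder smoothness $1<s\le2$, the optimum over all weighted graphs has order $n^{-2s/(2s+d)}$ for $d\le3$, $(\log n/n)^{s/(s+2)}$ for $d=4$, and $n^{-2s/(4+(d-2)s)}$ for $d\ge5$. A graph with at most $dn$ edges attains it. Thus no graph is minimax optimal from dimension four on, and for $d\ge5$ no graph beats $n^{-2/d}$ even on the class of linear signals. The barrier persists for directed, normalized and vertex-weighted label propagation, whose optimal exponent on the torus is determined in every dimension.

**Index Terms:** graph construction, label propagation, minimax rate, nonparametric regression

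## I. Introduction

Graph Laplacian regularization (GLR) and label propagation are standard tools for regression, semi-supervised learning and graph neural networks [1]–[4]. For vector data, the user must first supply a graph. Daitch, Kelner and Spielman asked which graph is the right one to fit to a set of vectors [5], and many criteria have been proposed [5]–[8]. Statistical theory has treated graphs specified in advance. On a given graph, the bias-variance tradeoff and minimax rates are studied in [9], [10]. On grids [11] and radius graphs [12], GLR is minimax optimal over first-order Sobolev classes for $d\le3$, and both papers suspect that it fails for $d\ge5$. For smoother signals on radius graphs, the bounds in [13], [14] fall short of the minimax rate. These results leave open how much a better graph could gain.

This paper answers the graph construction question in its minimax form, by optimizing the risk over all graphs on the sample. To our knowledge, the lower bounds are the first to separate GLR from the minimax rate without any assumption on the graph. They follow from an inequality for resolvents of Markov chains, and they are matched by sparse graphs that tie nearby points into clusters. We treat general label propagation in the same way, and then apply the results to linear signals, data-driven tuning and normalized graphs. All proofs appear in the appendices.

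Let $\Omega$ be the flat torus $\mathbb R^d/\mathbb Z^d$ or the cube $[0,1]^d$. The nodes $X_1,\dots,X_n$ are i.i.d. in $\Omega$, with a density satisfying $0<p_{\min}\le p\le p_{\max}<\infty$. A graph is an $n\times n$ matrix $W\ge0$, and it is undirected if $W=W^T$. Its Laplacian is $L=S-W$, where $S=\operatorname{diag}(W\mathbf 1)$. For $1<s\le2$, let $\mathcal F_s$ consist of the $C^1$ functions on $\Omega$ with
$$|f|\le1,\qquad |\nabla f|\le1,\qquad |\nabla f(x)-\nabla f(x')|\le|x-x'|^{s-1}.$$
We identify $f$ with the vector $(f(X_i))_i$ and write $\|v\|_n^2=\frac1n\sum_iv_i^2$. Fix $\delta\in(0,1)$. Every rate statement holds for all large $n$, with probability at least $1-\delta$ over the nodes. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,s,\delta,p_{\min},p_{\max}$.

## II. Bias-Variance Analysis over All Graphs

We observe $y=f+e$, where, given the nodes, $e$ has mean zero and identity covariance. For an undirected graph and $\alpha\ge0$, the GLR estimate is
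$$\arg\min_v\ \|y-v\|_2^2+\alpha v^TLv=(I+\alpha L)^{-1}y. \tag{1}$$
The graph may depend arbitrarily on the nodes, on $p$ and on $s$, but not on $y$ or $f$. The worst-case mean squared error of a linear estimate $Hy$ is
$$\mathrm{MSE}(H)=\sup_{f\in\mathcal F_s}\mathbb E_e\|Hy-f\|_n^2=\mathrm{Bias}(H)^2+\mathrm{Var}(H),$$
where $\mathrm{Bias}(H)=\sup_{f\in\mathcal F_s}\|Hf-f\|_n$ and $\mathrm{Var}(H)=\|H\|_F^2/n$. The benchmark is the classical minimax rate $n^{-2s/(2s+d)}$ [15], which piecewise linear least squares attains. For smoothness at most one the question is immediate, because averaging over cells is minimax optimal and is a limit of (1).

The first theorem constrains every graph, directed or not. It is deterministic and dimension-free.

**Theorem 1 (local mass).** *Let $H=(I+L)^{-1}$ for any graph, let $x_1,\dots,x_n\in\mathbb R^D$, and put*
$$u_i=\sum_jH_{ij}x_j,\qquad \Delta=\frac1n\sum_{i,j}H_{ij}|x_i-x_j|.$$
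*For $\rho\ge4\Delta$ and $0<r\le\rho$, define*
$$q_j=\sum_iH_{ij}\,1\{|u_j-x_i|\le\rho\},\qquad B_r=\{j:|u_j-x_j|>r\}.$$
*If $\sum_{j\in B_r}q_j\le n/4$, then*
$$\sum_{j,k}q_jH_{jk}\,1\{|x_j-x_k|\le4r\}\ \ge\ \frac{nr^2}{56\rho^2}. \tag{2}$$

*Proof.* See Appendix A. ∎

A flat averaging kernel of width $\rho$ puts mass of order $(r/\rho)^d$ within distance $r$. By Theorem 1, a graph smoother must put mass of order at least $(r/\rho)^2$ there, at every scale down to the accuracy with which it reproduces the coordinates. Small bias therefore forces a singularity like that of the Euclidean Green function. That singularity is square integrable only for $d\le3$. The next theorem gives its exact cost.

**Theorem 2 (best graph).** *Define*
$$\varepsilon_n^2=\begin{cases}n^{-\frac{2s}{2s+d}},&d\le3,\\[2pt](\log n/n)^{\frac{s}{s+2}},&d=4,\\[2pt]n^{-\frac{2s}{2s+d+(d-4)(s-1)}},&d\ge5.\end{cases}$$
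*Then*
$$\inf_{W=W^T\ge0,\ \alpha\ge0}\mathrm{MSE}\big((I+\alpha L)^{-1}\big)\asymp\varepsilon_n^2 .$$
*This order is attained by a connected graph with at most $dn$ edges.*

*Proof.* See Appendix C for the lower bound and Appendix E for the upper bound. ∎

The optimal graph has two scales. Heavy edges tie the nodes into clusters of width about $\varepsilon_n$, and a grid of lighter edges smooths across clusters at the larger width $\varepsilon_n^{1/s}$. The clusters cut off the singularity at the largest scale that the bias permits.

One may also change the direction of the edges, their normalization, or the weights of the observations. Call $H$ a *propagation smoother* if $Hy$ solves
$$v=Pv+\operatorname{diag}(b)\,y, \tag{3}$$
where $P$ and $b$ are entrywise nonnegative and $P$ has spectral radius less than one. GLR is the case $P=\alpha(I+\alpha S)^{-1}W$ and $b_i=1/(1+\alpha S_{ii})$.

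**Theorem 3 (best propagation smoother).** *Define*
$$\eta_n^2=\begin{cases}n^{-\frac{2s}{2s+d}},&d\le3,\\[2pt](\sqrt{\log n}/n)^{\frac{s}{s+2}},&d=4,\\[2pt]n^{-\frac{2s}{2s+d+2(d-4)(s-1)/d}},&d\ge5.\end{cases}$$
*Every propagation smoother has $\mathrm{MSE}(H)\gtrsim\eta_n^2$. On the torus, some propagation smoother has $\mathrm{MSE}(H)\lesssim\eta_n^2$ if $d\notin\{4,5\}$, and $\mathrm{MSE}(H)\lesssim\eta_n^2\log n$ if $d\in\{4,5\}$.*

*Proof.* See Appendix C for the lower bound and Appendix F for the upper bound. ∎

For $d\ge5$, the extra freedom reduces the coefficient $d-4$ in the exponent to $2(d-4)/d$, but cannot remove it. The smoother that realizes this gain ignores all but a polynomially small fraction of the responses.

## III. Applications to Linear Signals, Data-Driven Tuning, and Normalized Graphs

This section examines three possible ways around Theorem 2: assuming more smoothness, tuning on the responses, and normalizing the Laplacian.

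For very smooth signals, the rate stays at its value for $s=2$.

**Corollary 1 (linear signals).** *Let $\Omega=[0,1]^d$, and replace $\mathcal F_s$ by any subset of $\mathcal F_2$ that contains the $d$ coordinate functions. The optimal worst-case error of (1) over all undirected graphs has order $n^{-4/(4+d)}$ for $d\le3$, $\sqrt{\log n/n}$ for $d=4$, and $n^{-2/d}$ for $d\ge5$.*

*Proof.* See Appendix G. ∎

Linear regression has error $O(1/n)$ on the coordinate functions. For $d\ge5$, GLR on any graph incurs, on one of them, an error of at least the order of the squared nearest-neighbor distance.

For data-driven tuning, even an oracle that sees both $y$ and $f$ cannot improve the rate.

**Corollary 2 (data-driven tuning).** *Let $e\sim\mathcal N(0,I)$. For every undirected graph there is $f\in\mathcal F_s$ such that*
$$\mathbb E_e\inf_{\alpha\ge0}\|(I+\alpha L)^{-1}y-f\|_n^2\gtrsim\varepsilon_n^2 .$$

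*Proof.* See Appendix H. ∎

For normalized graphs, the choice $P=\gamma S^{-1/2}WS^{-1/2}$ and $b=(1-\gamma)\mathbf 1$ in (3), with $0<\gamma<1$, gives the method of [3] and the PageRank smoothing step of [4]. Equation (3) also covers random-walk Laplacians, directed nearest-neighbor graphs, and harmonic extension from a subset of the nodes [1].

**Corollary 3 (normalized and directed graphs).** *A propagation smoother attaining the minimax rate over $\mathcal F_s$ exists if and only if $d\le3$.*

*Proof.* Use Theorem 2 for $d\le3$ and the lower bound of Theorem 3 for $d\ge4$. ∎

## IV. Performance Comparison

The table lists the exponent $\gamma$ in the squared error $n^{-\gamma}$ for $s=2$, ignoring logarithms. The first row is implied by the uniform error bound of [13], which assumes a $C^2$ signal, uniform sampling on a closed manifold and bounded noise. The other rows are exact exponents on the torus.

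| Method | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=8$ |
|---|---|---|---|---|---|---|
| Radius graph, guarantee of [13] | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 | 1/5 |
| Best undirected graph (Theorem 2) | 2/3 | 4/7 | 1/2 | 2/5 | 1/3 | 1/4 |
| Best propagation smoother (Theorem 3) | 2/3 | 4/7 | 1/2 | 20/47 | 3/8 | 4/13 |
| Minimax [15] | 2/3 | 4/7 | 1/2 | 4/9 | 2/5 | 1/3 |

In every dimension, the graph of Theorem 2 improves polynomially on the mean squared error guarantees for (1) in [12]–[14]. It also needs no smoothness of the density. At $d=4$ the last three exponents agree, but Theorems 2 and 3 show that a logarithmic loss is unavoidable.

## V. Conclusion

We have found the rate of GLR on the best possible graph, up to constants, for every dimension and every $1<s\le2$. Graph design achieves minimax optimality exactly in dimensions one to three, and the same threshold applies to all nonnegative label propagation. For the latter class, Theorem 3 leaves logarithmic gaps at $d=4$ and $d=5$, and its upper bound for $d\ge5$ is proved only on the torus. Signed weights and graphs learned from the responses are outside the present analysis.

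# Supplementary Material

## Appendix A: Proof of Theorem 1

The proof counts the displacements of a stopped martingale, in the spirit of the weak-type square function inequality [16]. We write $x(j)=x_j$ and $u(j)=u_j$.

Let $Z_t$ be the continuous-time Markov chain with jump rates $W_{ij}$ and uniform initial state. Let $T$ be an independent exponential variable of mean one. Since $H=\int_0^\infty e^{-t}e^{-tL}dt$,
$$H_{ij}=\mathbb P_i(Z_T=j)=\mathbb E_i\int_0^T1\{Z_t=j\}\,dt. \tag{S1}$$
In particular, $H$ is row stochastic. Define
$$M_t=\begin{cases}u(Z_t)-x(Z_0),&t<T,\\ x(Z_T)-x(Z_0),&t\ge T.\end{cases}$$
By (S1) and the memorylessness of $T$, $M_t$ is the conditional expectation of $M_\infty$ given the history up to time $t$ of the chain killed at $T$. It is therefore a bounded martingale. Its paths are right-continuous with finitely many jumps, and $\mathbb E|M_\infty|=\Delta\le\rho/4$.

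*Good times.* Let $\sigma=\inf\{t:|u(Z_t)-x(Z_0)|>\rho\}$ and $\zeta=\min(\sigma,T)$. Doob's inequality gives $\mathbb P(\sigma<T)\le1/4$. As $\sigma$ is independent of $T$,
$$\mathbb E\zeta=\int_0^\infty e^{-t}\,\mathbb P(\sigma>t)\,dt=\mathbb P(\sigma>T)\ge\tfrac34 .$$
Let $\mathcal T=\{t<\zeta:Z_t\notin B_r\}$. By (S1), the expected time spent in $B_r$ before $\zeta$ is at most $\frac1n\sum_{j\in B_r}q_j\le\frac14$. Hence the Lebesgue measure of $\mathcal T$ satisfies $\mathbb E|\mathcal T|\ge1/2$.

*Number of displacements.* Put $\tau_0=0$ and $\tau_{a+1}=\inf\{t>\tau_a:|M_t-M_{\tau_a}|\ge r\}$, with $\inf\emptyset=\infty$. Let $K=\#\{a\ge0:\tau_a<\zeta\}$. Consider the convex function $\psi(v)=\sqrt{\rho^2+|v|^2}$ and its nonnegative remainder
$$D_\psi(v',v)=\psi(v')-\psi(v)-\nabla\psi(v)\cdot(v'-v).$$
The Hessian of $\psi$ is at least $\rho^2\psi^{-3}I$, and hence at least $(5^{3/2}\rho)^{-1}I$ on $\{|v|\le2\rho\}$. Integrating over the initial length $r$ of the segment from $v$ to $v'$ gives
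$$D_\psi(v',v)\ge\frac{r^2}{23\rho}\qquad\text{if }|v|\le\rho,\ |v'-v|\ge r. \tag{S2}$$
Optional stopping removes the gradient terms. Since $\rho\le\psi(v)\le\rho+|v|$,
$$\mathbb E\sum_aD_\psi(M_{\tau_{a+1}},M_{\tau_a})=\mathbb E\psi(M_\infty)-\mathbb E\psi(M_0)\le\rho/4 .$$
Inequality (S2) applies to each term with $\tau_{a+1}<\zeta$. Thus $\mathbb EK\le1+23\rho^2/(4r^2)\le7\rho^2/r^2$.

*Pairs of times.* At most $K$ of the sets $\mathcal T_a=\mathcal T\cap[\tau_a,\tau_{a+1})$ are nonempty. By Cauchy–Schwarz,
$$\frac12\,\mathbb E\sum_a|\mathcal T_a|^2\ge\frac{(\mathbb E|\mathcal T|)^2}{2\,\mathbb EK}\ge\frac{r^2}{56\rho^2}. \tag{S3}$$
If $t<t'$ lie in the same $\mathcal T_a$, then $|u(Z_t)-u(Z_{t'})|\le2r$ and neither state is in $B_r$. Hence $|x(Z_t)-x(Z_{t'})|\le4r$. The left side of (S3) is therefore at most
$$\mathbb E\iint_{0\le t<t'<T}1\{|u(Z_t)-x(Z_0)|\le\rho\}\,1\{|x(Z_t)-x(Z_{t'})|\le4r\}\,dt\,dt'.$$
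By the Markov property and (S1), this equals the left side of (2) divided by $n$. ∎

## Appendix B: Parameters and Consequences of Small Bias

*Parameters.* Write $\varepsilon=\varepsilon_n$ when proving Theorem 2 and $\varepsilon=\eta_n$ when proving Theorem 3. Put $h=\varepsilon^{1/s}$, and define $G$ by
$$n\varepsilon^2=Gh^{-d}. \tag{S4}$$
Substitution gives the following values of $G$.

| | $d\le3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Theorem 2 | $1$ | $\log n$ | $(h/\varepsilon)^{d-4}$ |
| Theorem 3 | $1$ | $\sqrt{\log n}$ | $(h/\varepsilon)^{2(d-4)/d}$ |

Both $h/\varepsilon$ and $nh^d$ grow polynomially in $n$.

For Theorem 2, $n\varepsilon^d$ equals $\varepsilon^{d-2-d/s}$, $\varepsilon^{2-4/s}\log n$ and $\varepsilon^{2-4/s}$ in the three cases. Thus $n\varepsilon^d\ge\log n$ for large $n$, except when $d\ge5$ and $s=2$, where $n\varepsilon^d=1$.

For Theorem 3, $n(\varepsilon\sqrt G)^d$ equals $G^3\varepsilon^{2-4/s}$ if $d=4$ and $G\varepsilon^{2-4/s}$ if $d\ge5$. In both cases it grows faster than $\log n$.

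*Coordinates.* On the cube let $x_i=X_i$. On the torus let $x_i=(\cos2\pi X_{ik},\sin2\pi X_{ik})_{k\le d}\in\mathbb R^{2d}$. Both maps are smooth and bi-Lipschitz. We claim that if $H=(I+L)^{-1}$ has $\mathrm{Bias}(H)\le\varepsilon$, then
$$\frac1n\sum_j|u_j-x_j|^2\le C_0^2\varepsilon^2,\qquad 4\Delta\le C_0h \tag{S5}$$
for a constant $C_0$.

Let $\phi:\Omega\to[-1,1]$ be one coordinate of the embedding. A constant multiple of $\phi$ lies in $\mathcal F_s$, which proves the first bound.

For $\omega\ge1$, let $g_1=\cos\omega\phi$ and $g_2=\sin\omega\phi$. Their gradients are $O(\omega)$ and their Hessians are $O(\omega^2)$, so $c\omega^{-s}g_l\in\mathcal F_s$ for a constant $c>0$. Since $H$ is row stochastic,
$$\frac1n\sum_{i,j}H_{ij}\big[1-\cos\omega(\phi_i-\phi_j)\big]=\frac1n\sum_{l=1}^2g_l^T(I-H)g_l\lesssim\min(\varepsilon\omega^s,1).$$
For $0<|t|\le2$,
$$\int_1^\infty\frac{1-\cos\omega t}{\omega^2}\,d\omega=|t|\int_{|t|}^\infty\frac{1-\cos v}{v^2}\,dv\gtrsim|t| .$$
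Summing over the coordinates and using $s>1$ gives
$$\Delta\lesssim\int_1^\infty\min(\varepsilon\omega^s,1)\,\omega^{-2}\,d\omega\lesssim h,$$
which proves (S5).

## Appendix C: Lower Bounds in Theorems 2 and 3

We first prove that
$$H=(I+L)^{-1}\text{ satisfies (S5)}\quad\Longrightarrow\quad\mathrm{Var}(H)\gtrsim\varepsilon^2 . \tag{S6}$$
There are two cases. In the *undirected case*, $W=W^T$, $\varepsilon=\varepsilon_n$, and we set $Q=1$. In the *directed case*, $W$ is arbitrary, $\varepsilon=\eta_n$, and we set $Q=G$. We may assume $\mathrm{Var}(H)\le\varepsilon^2$, that is, $\|H\|_F^2\le Gh^{-d}$. Take $\rho=C_0h$ in Theorem 1. The events used below depend only on the nodes, so (S6) holds for all graphs simultaneously.

*Ball counts.* Partition $\Omega$ into cubes with side of order $(\log n/n)^{1/d}$. By the Chernoff and union bounds, with probability tending to one each cube contains $O(\log n)$ nodes. On this event,
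$$\#\{i:|x_i-z|\le t\}\lesssim nt^d\qquad\text{for all }z\text{ and all }t\ge(\log n/n)^{1/d}. \tag{S7}$$

*The hypothesis of Theorem 1.* We have
$$\sum_jq_j^2\lesssim nQ. \tag{S8}$$
In the undirected case this holds because the columns of $H$ sum to one, so $q_j\le1$. In the directed case, Cauchy–Schwarz and (S7) give $q_j^2\lesssim nh^d\sum_iH_{ij}^2$, and we sum over $j$.

By (S5), $|B_r|\le nC_0^2\varepsilon^2/r^2$. With (S8), this gives $\sum_{j\in B_r}q_j\lesssim n\varepsilon\sqrt Q/r$. So Theorem 1 applies to every $r\in[r_0,\rho]$, where $r_0=C_1\varepsilon\sqrt Q$ and $C_1\ge1$ is a large constant. The ratio $\rho/r_0$ grows polynomially in $n$.

*A test matrix.* Choose the set of scales
$$\mathcal R=\{\rho\}\ \ (d\le3),\qquad \mathcal R=\{2^ar_0:a=0,1,\dots\}\cap[r_0,\rho]\ \ (d=4),\qquad \mathcal R=\{r_0\}\ \ (d\ge5),$$
and define
$$F_{jk}=q_j\sum_{r\in\mathcal R}r^{-2}\,1\{|x_j-x_k|\le4r\}.$$
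Theorem 1 gives $\sum_{j,k}H_{jk}F_{jk}\gtrsim n|\mathcal R|/h^2$. The sum defining $F_{jk}$ is at most $4/3$ times its largest term. Therefore
$$\|F\|_F^2\le2\sum_{r\in\mathcal R}r^{-4}\sum_{j,k}q_j^2\,1\{|x_j-x_k|\le4r\}\lesssim n^2Q\sum_{r\in\mathcal R}r^{d-4}. \tag{S9}$$

In the directed case, the last step follows from (S7) and (S8), since $nr^d\ge\log n$ for $r\in\mathcal R$ by Appendix B. In the undirected case, bound $q_j$ by one. The resulting sum does not involve the graph. The expected number of pairs at scale $r$ is $O(n+n^2r^d)=O(n^2r^d)$, because $n\varepsilon^d\ge1$. One application of Markov's inequality to the whole sum proves (S9).

Cauchy–Schwarz now yields
$$\|H\|_F^2\gtrsim\frac{|\mathcal R|^2}{Qh^4\sum_{r\in\mathcal R}r^{d-4}}\asymp\begin{cases}h^{-d},&d\le3,\\ h^{-4}Q^{-1}\log n,&d=4,\\ h^{-d}(h/\varepsilon)^{d-4}Q^{1-d/2},&d\ge5.\end{cases}$$
In all six cases of the table in Appendix B, the right side is $Gh^{-d}=n\varepsilon^2$. This proves (S6).

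Consequently, either $\mathrm{Bias}(H)>\varepsilon$ or $\mathrm{Var}(H)\gtrsim\varepsilon^2$. Absorbing $\alpha$ into $W$ gives the lower bound of Theorem 2.

*General propagation smoothers.* Let $H=(I-P)^{-1}\operatorname{diag}(b)$. Since MSE is continuous in $H$, we may assume $b>0$. Then $H\ge0$ and $\kappa=H\mathbf 1>0$.

The matrix $H'=\operatorname{diag}(\kappa)^{-1}H$ is row stochastic. Its inverse $\operatorname{diag}(b)^{-1}(I-P)\operatorname{diag}(\kappa)$ has nonpositive off-diagonal entries and unit row sums. Hence $H'=(I+L)^{-1}$ for a directed graph.

Since $1\in\mathcal F_s$, we have $\|\kappa-\mathbf 1\|_n\le\mathrm{Bias}(H)$. For $f\in\mathcal F_s$,
$$(H'f-f)_i=(Hf-f)_i+(1-\kappa_i)(H'f)_i,\qquad |(H'f)_i|\le1,$$
so $\mathrm{Bias}(H')\le2\,\mathrm{Bias}(H)$.

If $\kappa_i\ge1/2$, then $\sum_j(H'_{ij})^2\le4\sum_jH_{ij}^2$. Otherwise, $\sum_j(H'_{ij})^2\le1\le4(1-\kappa_i)^2$. Thus $\mathrm{Var}(H')\le4\,\mathrm{MSE}(H)$, and
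$$8\,\mathrm{MSE}(H)\ge\mathrm{MSE}(H')\gtrsim\eta_n^2 .\qquad∎$$

## Appendix D: Weighted Grids

For $N\ge3$, place vertices at $(a+\frac12)/N$, $0\le a<N$. On the torus, join them in a cycle with weights $N^2$. On the interval, join $a-1$ to $a$ with weight $w_a=a(N-a)$; this gives the difference operator of the discrete Chebyshev polynomials. In either case the Laplacian $A_N$ has two properties.

First, its ordered eigenvalues satisfy $\lambda_k\ge k^2$ for $0\le k<N$. For the cycle, $\lambda_k=4N^2\sin^2(\pi\lceil k/2\rceil/N)\ge4k^2$. For the path, $A_N$ maps the polynomial $a^k$ to $k(k+1)a^k$ plus terms of lower degree, so $\lambda_k=k(k+1)$.

Second, Taylor's formula gives $\|A_Ng\|_\infty\le\|g'\|_\infty+\|g''\|_\infty$ for $g\in C^2$. For the path, this uses $w_0=w_N=0$, $w_a\le N^2/4$ and $|w_{a+1}-w_a|\le N$.

Let $\Gamma$ be a product of $d$ such grids, of sizes $N_1,\dots,N_d$, and let $A$ be the Laplacian of the product graph. Its eigenvalues are indexed by $k\in\prod_l\{0,\dots,N_l-1\}$ and are at least $|k|^2$. For $Nh\ge2$, comparison with a radial integral gives
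$$\sum_{k\in\{0,\dots,N-1\}^{d_0}}(1+h^2|k|^2)^{-2}\lesssim\begin{cases}h^{-d_0},&d_0\le3,\\ h^{-4}\log(Nh),&d_0=4,\\ h^{-4}N^{d_0-4},&d_0\ge5.\end{cases} \tag{S10}$$
This is the usual variance calculation on grids; compare [11].

Finally, for every $f\in\mathcal F_s$ there is a function $g$ such that
$$\|f-g\|_\infty\lesssim h^s=\varepsilon,\qquad h^2\|Ag\|_\infty\lesssim\varepsilon. \tag{S11}$$
To construct it, take a smooth partition of unity $(\chi_c)$ with bounded overlap, supports of diameter $O(h)$, and $j$-th derivatives $O(h^{-j})$. Let $g=\sum_c\chi_cT_c$, where $T_c$ is the affine Taylor polynomial of $f$ at a point of the support of $\chi_c$.

Near any $x$, we have $g-T_x=\sum_c\chi_c(T_c-T_x)$, where $T_x$ is the Taylor polynomial at $x$. Each contributing $T_c-T_x$ has value $O(h^s)$ at $x$, gradient $O(h^{s-1})$ and zero Hessian. Hence $|g-f|\lesssim h^s$, $|\nabla g|\lesssim1$ and $|\nabla^2g|\lesssim h^{s-2}$. These bounds imply (S11).

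## Appendix E: Upper Bound in Theorem 2

Take all grid sizes equal to $N=\lfloor c_1/\varepsilon\rfloor$, where $c_1>0$ is a small constant. Put $m=np_{\min}/(2N^d)$, which is at least one for small $c_1$.

*Clusters.* There is a map $\pi:\{1,\dots,n\}\to\Gamma$ whose cluster sizes $m_z=|\pi^{-1}(z)|$ satisfy
$$m\le m_z\lesssim m,\qquad \frac1n\sum_i|X_i-\pi(i)|^2\lesssim\varepsilon^2 . \tag{S12}$$
If $n\varepsilon^d\ge\log n$, send each node to the center of its grid cell. The Chernoff and union bounds give (S12) for small $c_1$.

The remaining case is $d\ge5$ and $\varepsilon=n^{-1/d}$. We use [17, Theorem 1]: if $\mu$ is a probability measure on $[0,1]^d$, $d>4$, and $\mu_n$ is the empirical measure of $n$ independent samples, then the quadratic Wasserstein distance satisfies $\mathbb E\,\mathcal W_2^2(\mu_n,\mu)\le C_dn^{-2/d}$. Apply this to the sampling law, viewing the torus as $[0,1)^d$, and compose an optimal coupling with the map to cell centers.

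By Markov's inequality, we obtain a fractional assignment of nodes to $\Gamma$ with mean squared cost $O(\varepsilon^2)$. Its row sums are one, and its column sums are $n\mu(\text{cell of }z)\in[2m,\,2mp_{\max}/p_{\min}]$. Allow each column sum to range between its floor and ceiling. The resulting transportation polytope has integral vertices, so an integral assignment of no greater cost exists. It satisfies (S12).

*The graph.* Choose one representative in each cluster, and join it to the other members by edges of weight $t$. Join the representatives as in $\Gamma$, with the grid weights multiplied by $mh^2$. This graph is connected and has at most $(n-N^d)+dN^d\le dn$ edges. Set $\alpha=1$.

Let $U_{iz}=1\{\pi(i)=z\}$ and $\Lambda=U^TU=\operatorname{diag}(m_z)$. As $t\to\infty$, the minimizer in (1) converges to the minimizer among vectors that are constant on clusters. So the smoother converges to
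$$H=U(\Lambda+mh^2A)^{-1}U^T,\qquad 0\preceq H\preceq I.$$
By continuity it suffices to bound $\mathrm{MSE}(H)$. A large finite $t$ then gives the same order.

*Bias.* Take $g$ from (S11), restricted to $\Gamma$. By (S12), $\|f-Ug\|_n\lesssim\varepsilon$. Also
$$(I-H)Ug=HU\Lambda^{-1}mh^2Ag .$$
Since $m_z\ge m$,
$$\|(I-H)f\|_n\le\|f-Ug\|_n+h^2\|Ag\|_\infty\lesssim\varepsilon .$$

*Variance.* The nonzero eigenvalues of $H$ are those of $(I+mh^2\Lambda^{-1/2}A\Lambda^{-1/2})^{-1}$. Since $m_z\lesssim m$, the Courant–Fischer theorem and (S10) give
$$\|H\|_F^2\lesssim\sum_{k\in\{0,\dots,N-1\}^d}(1+h^2|k|^2)^{-2}\lesssim Gh^{-d}=n\varepsilon^2 .\qquad∎$$

## Appendix F: Upper Bound in Theorem 3

For $d\le4$ the claim follows from Theorem 2. Let $d\ge5$ and let $\Omega$ be the torus. We smooth on a small set of anchor nodes and extend by local averaging. Extension from anchors is used for computational savings in [18].

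*The grid.* Put $r=\varepsilon\sqrt G$, so that $(h/r)^{d-4}=G^2$. Let $d_0=4$ if $d=5$, and $d_0=5$ if $d\ge6$. Define $\ell$ by
$$(h/r)^{d_0-4}(h/\ell)^{d-d_0}=G. \tag{S13}$$
Then $h/\ell=(h/r)^\theta$, where $\theta=1/2$ for $d=5$ and $\theta=(d-6)/(2d-10)$ for $d\ge6$. Thus $r\le\ell\le h$.

Use the grid $\Gamma$ with $N_l=\lceil1/r\rceil$ for $l\le d_0$ and $N_l=\lceil1/\ell\rceil$ for $l>d_0$. The quantity $m=nr^d$ grows polynomially by Appendix B, and (S13) gives
$$m|\Gamma|\asymp nG(r/h)^{d-4}=n/G. \tag{S14}$$

*Anchors.* The open cubes of side $1/N_1$ centered at the points $z\in\Gamma$ are disjoint. Let $C_z$ be the set of nodes in the cube at $z$, and call these nodes anchors. With probability tending to one, each of the $2^d$ open orthants of each cube contains $\asymp m$ nodes.

The $2^d$ sample centroids of these orthants contain $z$ in their convex hull. Indeed, after centering at $z$, any nonzero linear functional is negative on the orthant with opposite signs, so no hyperplane separates $z$ from the centroids. Hence there are weights with
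$$0\le\beta_i\lesssim1/m,\qquad\sum_{i\in C_z}\beta_i=1,\qquad\sum_{i\in C_z}\beta_i(X_i-z)=0 .$$
Let $\bar y_z=\sum_{i\in C_z}\beta_iy_i$. Then $|\mathbb E\bar y_z-f(z)|\lesssim r^s\le\varepsilon$ and $\operatorname{cov}(\bar y)\preceq O(1/m)I$.

Choose a representative in each $C_z$, write $v_z$ for its fitted value, and let $v_\Gamma=(v_z)_z$. Fit the anchors by minimizing
$$\sum_z\sum_{i\in C_z}\big[\beta_i(y_i-v_i)^2+t(v_i-v_z)^2\big]+h^2v_\Gamma^TAv_\Gamma . \tag{S15}$$

*Other nodes.* For a non-anchor $i$, set $v_i=\sum_za_{iz}v_z$, where $a_i$ is the law of the following random grid point. Independently in each coordinate $l$, round $X_{il}$ without bias to one of its two neighboring grid values. Then shift by a number of grid steps that is uniform on $\{-\lceil hN_l\rceil,\dots,\lceil hN_l\rceil\}$. In local coordinates this law has mean $X_i$ and is supported within $O(h)$ of $X_i$. Moreover,
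$$\|a_i\|_2^2\le\max_za_{iz}\le(|\Gamma|h^d)^{-1}.$$

These equations and the normal equations of (S15) have the form (3), with $P\mathbf 1+b=\mathbf 1$. From every node, a path of positive entries of $P$ leads to a node with $b_i>0$. So $P$ has spectral radius less than one, and the estimate is a propagation smoother for every $t>0$.

As $t\to\infty$, the fit becomes constant on each $C_z$, and $v_\Gamma\to H_0\bar y$ with $H_0=(I+h^2A)^{-1}$. As in Appendix E, it suffices to analyze this limit.

*Errors.* The matrix $H_0$ is symmetric and stochastic. With $g$ from (S11), we have $H_0g-g=-h^2H_0Ag$, and therefore
$$\max_z|\mathbb Ev_z-f(z)|\lesssim\varepsilon .$$

A non-anchor has bias $O(\varepsilon+h^s)=O(\varepsilon)$, because $a_i$ has mean $X_i$. By (S14) and (S4), its variance is at most a constant times
$$\frac{\|a_i\|_2^2}{m}\lesssim\frac{G}{nh^d}=\varepsilon^2 .$$

There are $O(n/G)$ anchors, each with bias $O(r)$, so their squared biases sum to $O(n\varepsilon^2)$. Their variances sum to $O(\operatorname{tr}H_0^2)$. Dropping the last $d-d_0$ coordinates from $|k|^2$, and using (S10) and (S13), we get for $d\ge6$
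$$\operatorname{tr}H_0^2\lesssim\ell^{-(d-d_0)}h^{-4}r^{4-d_0}=Gh^{-d}=n\varepsilon^2 .$$
For $d=5$, the same bound holds with an extra factor $\log n$. Summing over all nodes and dividing by $n$ proves the claim. ∎

## Appendix G: Proof of Corollary 1

The upper bound is Theorem 2 with $s=2$. For the lower bound, take $\varepsilon=\varepsilon_n$ with $s=2$, and suppose that $\|H\phi_k-\phi_k\|_n\le\varepsilon$ for each coordinate function $\phi_k$. The first bound in (S5) is then immediate. Since $H$ is symmetric and stochastic,
$$\Delta^2\le\frac1n\sum_{i,j}H_{ij}|X_i-X_j|^2=\frac2n\sum_{k=1}^d\phi_k^T(I-H)\phi_k\le2d\varepsilon=2dh^2 .$$
So (S5) holds, and (S6) gives $\mathrm{Var}(H)\gtrsim\varepsilon^2$. ∎

## Appendix H: Proof of Corollary 2

Let $\varepsilon=\varepsilon_n$ and $H_\alpha=(I+\alpha L)^{-1}$, with eigenvalues $h_j(\alpha)=1/(1+\alpha\lambda_j)$. Under white noise, each spectral component of the bias increases with $\alpha$, while each component of the variance decreases [9]. We use this monotonicity for each realization of the noise.

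If $\mathrm{Bias}(H_\alpha)\le\varepsilon$ for every $\alpha$, then (S5) and (S6) give $\mathrm{Var}(H_\infty)\gtrsim\varepsilon^2$, where $H_\infty=\lim_{\alpha\to\infty}H_\alpha$. For $f=0$, the loss is always at least $\|H_\infty e\|_n^2$, which proves the claim.

Otherwise, continuity gives $\alpha_*$ with $\mathrm{Bias}(H_{\alpha_*})=\varepsilon$. By (S5) and (S6), $\sum_jh_j(\alpha_*)^2\gtrsim n\varepsilon^2$. Choose $f\in\mathcal F_s$ with $\|(I-H_{\alpha_*})f\|_n\ge\varepsilon/2$.

Expand $f$ and $e$ in an orthonormal eigenbasis of $L$, with signs chosen so that the coefficients $\tilde f_j$ are nonnegative. The coefficients $\tilde e_j$ are independent standard normals. Let $J=\{j:\tilde e_j<0\}$ and
$$V_1=\sum_{j\in J}h_j(\alpha_*)^2\tilde e_j^2,\qquad V_2=\sum_{j\in J}(1-h_j(\alpha_*))^2\tilde f_j^2 .$$
For $j\in J$, the terms $h_j(\alpha)\tilde e_j$ and $-(1-h_j(\alpha))\tilde f_j$ of the error cannot cancel. Hence $\|H_\alpha y-f\|_2^2$ is at least $V_1$ for $\alpha\le\alpha_*$, and at least $V_2$ for $\alpha\ge\alpha_*$.

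Since $J$ and its complement have the same law, $\mathbb P(V_2\ge n\varepsilon^2/8)\ge1/2$. Also, $\mathbb EV_1\gtrsim n\varepsilon^2\to\infty$, and the variance of $V_1$ is at most $3\,\mathbb EV_1$. Chebyshev's inequality gives $\mathbb P(V_1\ge\mathbb EV_1/2)\ge3/4$ for large $n$. Thus $\min(V_1,V_2)\gtrsim n\varepsilon^2$ with probability at least $1/4$, and taking expectations proves the corollary. ∎
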